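# The Exact List-Decoding Radius of Gaussian Ratio Rules Mined from Contaminated Data Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio rules are the leading eigenvectors of a covariance matrix. The robustness theorem of Yan, Liu et al. protects the primary rule of Gaussian data against a fraction of outliers that is always below 1/3. We determine how accurately the rules can be mined at every contamination rate below one, when the miner may return a list of candidates whose length does not depend on the dimension $d$. The regular items are Gaussian with unknown mean and covariance. Each source sends $n$ items and is genuine with probability $\alpha$, and genuine sources still contain outliers at rate $\varepsilon$. Put $a=\alpha^{1/n}(1-\varepsilon)$ and $\kappa=\lambda_k/\lambda_{k+1}>1$. For fixed $k$, $n$ and $0<a<1$, the optimal worst-case sine error for the span of the first $k$ rules, as $d\to\infty$, is exactly

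$$R(a,\kappa)=\frac{(1-a)\sqrt\kappa}{\kappa-a}.$$

For every fixed $\delta>0$, error $R+\delta$ is attained in polynomial time from polynomially many sources, and from $O(d)$ sources if time is unrestricted. Error $(1-\delta)R$ requires a list exponentially long in $d$, however many sources are available. If $\kappa\ge4-3a$, a trusted source of dimension-independent size replaces the list by a single answer with the same optimal error.

**Keywords:** Multiple Source Data Mining, Ratio Rule, Robust Statistics, Eigen System Analysis, List Decoding.

## 1 Introduction

An organization that pools records from many branches or devices can seldom inspect them all. Some sources may be entirely wrong, and the others may contain faulty items. Ratio rules (Korn, Labrinidis et al. 1998) summarize such records by proportions, for instance *coffee : milk : sugar = 5 : 2 : 1*. They are principal components, and so they are easily moved by outliers.

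Yan, Liu et al. address this by minimizing a reconstruction energy under a bounded criterion. Their main robustness result, Theorem 3, concerns a contaminated Gaussian $(1-\varepsilon)f+\varepsilon f'$. It places the minimizer within distance *dis* of the primary rule when $\varepsilon<\min\{1/3,(S(dis)-S(0))/3\}$, where $S(dis)$ is the least clean energy at distance at least *dis* from that rule. As Section 3.3 shows, this threshold can vanish as the dimension grows. They leave a provable integration of several sources to future work.

Later research has treated small contamination rates in high dimension. Matrix depth gives minimax rates (Chen, Gao et al. 2018). For $\varepsilon$ below a small constant, efficient algorithms capture a $1-O(\varepsilon\log(1/\varepsilon))$ fraction of the leading variance (Jambulapati, Li et al. 2020), also in one pass (Diakonikolas, Kane et al. 2023) and for several components (Jambulapati, Kumar et al. 2024). Liu and Weng (2026) estimate eigenspaces from many large sources, a minority of which are arbitrary.

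When outliers are the majority, no single answer can be reliable. The established remedies are to return a short list or to consult a few trusted items (Charikar, Steinhardt et al. 2017). List decoding is understood for data lying in a subspace, which is the case $\kappa=\infty$ (Raghavendra and Yau 2020; Bakshi and Kothari 2021). For general Gaussians, the closest earlier result is that of Ivkov and Kothari (2022). It recovers the covariance up to a factor polynomial in the reciprocal of the inlier fraction. Such a guarantee locates the rules only when $\kappa$ exceeds a polynomial of the same kind. Chen, Compton et al. (2025) showed that a dimension-independent list can approximate the *mean* of an identity-covariance Gaussian arbitrarily well.

In this paper, we show that the rules of a Gaussian with unknown covariance have a sharp accuracy threshold $R(a,\kappa)$. Above it, a dimension-independent list can be found in polynomial time, for fixed $k,n,a$ and a fixed margin. Below it, the list must be exponentially long. Since $R<1$ whenever $a>0$ and $\kappa>1$, the guarantee is nontrivial for every contamination rate below one and every eigenvalue gap. To the best of our knowledge this threshold was not known, even for $k=n=1$. When $\kappa\ge4-3a$, we also reach it with a single answer by using a constant number of trusted items.

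The rest of this paper is organized as follows. Section 2 outlines the method, and Section 3 defines the problem. Section 4 gives the mining algorithm and the main theorem. Section 5 integrates a trusted source. Section 6 gives the matching lower bound, and Section 7 concludes. The proofs are in the appendix.

## 2 Overview of the Proposed Mining System

The system has three stages.

1. It obtains a coarse Gaussian reference from the algorithm of Ivkov and Kothari.
2. It filters the sources with low-degree polynomials and extracts a subspace $U$ of bounded dimension.
3. It lists the candidates in $U$, or lets a trusted source choose one.

This plan, including the use of Hermite moments to find a small subspace, is due to Chen, Compton et al. (2025) in mean estimation. The filter is a standard one in the line of Diakonikolas, Kamath et al. (2016). Passing from moments to bounded test functions through characteristic functions is also a known device (Klivans and Meka 2013).

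The new ingredient is a sharp inequality. Let $\Gamma$ be the true covariance in coordinates where the reference is standard. We show that every unit vector $w$ orthogonal to a computable subspace of bounded dimension satisfies

$$w^T(\Gamma+a^2\Gamma^{-1})w\le1+a^2+\zeta, \tag{1}$$

where $\zeta$ is as small as we wish. It has the form familiar from the Kantorovich inequality, for a matrix with spectrum in $[a^2,1]$. A geometric argument then turns (1) into the radius $R$ without losing a constant factor.

## 3 Background Knowledge for Ratio Rule Mining

Table 1. Notations and definitions

| Symbol | Meaning |
|---|---|
| $d,\ k$ | Numbers of attributes and of rules, $d>k$ |
| $h,\ n$ | Number of sources, and of items per source |
| $X_j\in\mathbb R^{d\times n}$ | Block of items sent by source $j$ |
| $\lambda_1\ge\dots\ge\lambda_d$ | Eigenvalues of the covariance $\Sigma$ |
| $V,\ \kappa$ | Span of the first $k$ rules, and $\lambda_k/\lambda_{k+1}$ |
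| $a,\ \beta,\ \rho$ | $\alpha^{1/n}(1-\varepsilon)$, $a^n$ and $1-a$ |
| $P_Y$ | Orthogonal projection onto $Y$ |
| $\mathrm{ov}(f,f_0)$ | Overlap $\int\min(f,f_0)=1-d_{TV}(f,f_0)$ |

### 3.1 Measuring the Error of Ratio Rules

For subspaces of dimension $k$, put

$$\mathrm{dis}(V,V')=\|P_V-P_{V'}\|=\max_{v\in V,\ \|v\|=1}\mathrm{dist}(v,V').$$

This is the sine of the largest principal angle. For $k=1$ it is the sine of the angle between two rules.

### 3.2 Coarse Eigen-system Analysis

We use the following published result.

**Fact 1** (Ivkov and Kothari 2022, Theorem 1.4). *Let $b\in(0,1)$. Take an i.i.d. sample of size $h\ge d^{\mathrm{poly}(1/b)}$ from a Gaussian $f$ on $\mathbb R^d$, and let an adversary replace up to $(1-b)h$ points. An algorithm running in time $h^{\mathrm{poly}(1/b)}$ returns $2^{\mathrm{poly}(1/b)}$ Gaussians. With probability at least $0.99$, one of them has overlap at least $\exp(-\mathrm{poly}(1/b))$ with $f$.*

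Its running time also depends polynomially on the bit lengths of the input and of $\Sigma$. Our time bounds include one call to it. In the other steps we count real arithmetic operations and treat symmetric eigendecomposition as a polynomial-time operation.

### 3.3 Motivation and Problem Definition

Consider $\Sigma=\mathrm{diag}(\kappa,1,\dots,1)$ and the criterion $1-e^{-ct^2}$ used by Yan, Liu et al. Comparing the energies of the first two coordinate vectors gives

$$S(dis)-S(0)\le(1+2c)^{-\frac{d-2}2}\left[(1+2c)^{-\frac12}-(1+2c\kappa)^{-\frac12}\right]\le\frac{c(\kappa-1)}{(1+2c)^{(d+1)/2}}\le\frac{\kappa-1}{d+1}.$$

Thus, for every choice of $c$, their theorem covers only $\varepsilon=O(\kappa/d)$ on this example. We wish to cover every $\varepsilon<1$, together with sources that are wholly false. We make two hypotheses.

**H1:** The regular items have law $f=N(\mu,\Sigma)$, where $\mu$ and $\Sigma\succ0$ are unknown and $\lambda_k>\lambda_{k+1}$.

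**H2:** Each source independently draws $n$ independent items from $f$. By independent coin tosses, the source is genuine with probability $\alpha$, and each item of a genuine source is retained with probability $1-\varepsilon$. An adversary who sees all draws and tosses fills every other position arbitrarily.

The miner knows $k,n,\alpha,\varepsilon$, and we assume $0<a<1$. The miner does not know $\kappa$. The case $n=1$, $\alpha=1$ includes the contamination model of Yan, Liu et al. Models with untrusted batches go back to Qiao and Valiant (2018).

Call a block *clean* if its source is genuine and all its items are retained. This has probability $\beta=a^n$.

## 4 Robust Ratio Rule Mining at Any Contamination Rate

### 4.1 Mining a Candidate Subspace

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{d\times n}$. Let $\mathcal P_t$ be the space of polynomials of degree at most $t$ on $\mathbb R^{d\times n}$, with the inner product and norm of $L^2(\gamma)$. The constants in Table 2 are chosen in the appendix.

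Table 2. Algorithm summary

> **Input:** blocks $X_1,\dots,X_h$, a reference $f_0=N(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$, and constants $t,H,\eta,r,\zeta$. If $d\le k+r+2$, return $\mathbb R^d$.
>
> 1. Replace each item $x$ by $\Sigma_0^{-1/2}(x-\mu_0)$. Set all weights $\pi_j=1$. Throughout, $\nu$ is the measure with mass $\pi_j/h$ at $X_j$.
> 2. While $\max\{\int p^2d\nu:p\in\mathcal P_t,\ \|p\|=1\}>H$, take a maximizer $p$ and multiply each $\pi_j$ by $1-p(X_j)^2/\max_{i:\pi_i>0}p(X_i)^2$.
> 3. Find $\ell\in\mathcal P_t$ with $\langle\ell,p\rangle=\int p\,d\nu$ for all $p\in\mathcal P_t$. Form the $d\times d$ matrix $A=E_\gamma\{\nabla\ell\,\nabla\ell^T\}$. Let $W$ be the span of its eigenvectors with eigenvalue above $\eta^2$.
> 4. Let $E_0$ be the span of the $k+r$ leading eigenvectors of $\Sigma_0$, and let $\Lambda$ be the next eigenvalue. Cut $[0,\Lambda]$ into $\lceil1/\zeta\rceil$ equal intervals. Let $E_i$ be the span of the remaining eigenvectors whose eigenvalues lie in the $i$th interval.
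>
> **Output:** $U=E_0+\sum_{i\ge1}P_{E_i}\Sigma_0^{1/2}W$.

Each round of step 2 is an eigenvector computation and sets at least one more weight to zero. The running time is therefore polynomial in $h$ and $(nd)^t$.

**Theorem 1:** *Suppose that H1 and H2 hold, and let $c_0,\delta\in(0,1)$. There are choices of the constants, and a number $C$, depending only on $k,n,a,c_0,\delta$, with the following property. If $h\ge d^C$, then with probability at least $0.99$, simultaneously for all references with $\mathrm{ov}(f,f_0)\ge c_0$, the output satisfies $k\le\dim U\le C$ and*

$$\mathrm{dist}(v,U)\le(1+\delta)R(a,\kappa)\quad\text{for every unit vector }v\in V.$$

### 4.2 Mining a List of Rules

We apply Fact 1 to the first item of each source, run Table 2 on every reference returned, and take a net of the $k$-dimensional subspaces of each output. This gives part (i) of our main theorem.

**Theorem 2:** *Suppose that H1 and H2 hold, and let $\delta\in(0,1)$. There is $C=C(k,n,a,\delta)$ for which one can output at most $C$ subspaces of dimension $k$ so that, with probability at least $0.9$, one of them, $V'$, satisfies*

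$$\mathrm{dis}(V,V')\le\frac{(1-a)\sqrt\kappa}{\kappa-a}+\delta .$$

*This can be done*

*(i) in time polynomial in $h$ and $d$, with exponent depending on $k,n,a,\delta$, if $h\ge d^C$;*

*(ii) with no bound on the time, if $h\ge Cd$.*

The constant $C$ does not depend on $d$, $\mu$ or $\Sigma$. Also $R<1$, because $\kappa-a-(1-a)\sqrt\kappa=(\sqrt\kappa-1)(\sqrt\kappa+a)$.

## 5 Multiple Source Ratio Rule Integration

Suppose that one additional source is trusted. It supplies $n_0$ independent items from $f$, independent of all other data. We are interested in $n_0$ much smaller than $d$.

Table 3. Summary of rule integration

> 1. Obtain the references from the untrusted sources by Fact 1.
> 2. Select the nonsingular reference with the largest density at the first trusted item.
> 3. Run Table 2 with that reference to obtain $U$.
> 4. Project the remaining trusted items onto $U$. Output the span $\hat V$ of the $k$ leading eigenvectors of their sample covariance.

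**Theorem 3:** *Suppose that H1 and H2 hold, that $\kappa\ge4-3a$, and let $\delta\in(0,1)$. There is $C=C(k,n,a,\delta)$ such that, if $h\ge d^C$ and $n_0\ge C$, Table 3 runs in polynomial time and, with probability at least $0.9$,*

$$\mathrm{dis}(V,\hat V)\le(1+\delta)R(a,\kappa).$$

The gap condition holds whenever $\kappa\ge4$. It also holds whenever $R\le1/4$, since then $\kappa-a\ge4(1-a)$.

## 6 Optimality and Numerical Values

The next theorem shows that the radius in Theorems 2 and 3 cannot be reduced. It uses a hidden-direction construction, in the spirit of Diakonikolas, Kane et al. (2017).

**Theorem 4:** *Let $d\ge k+2$, $\kappa>1$ and $\delta\in(0,1)$. Consider any procedure that receives any number of sources and $n_0\ge0$ trusted items, and outputs at most $L$ subspaces of dimension $k$. There is an instance of H1 and H2, with $\mu=0$ and gap ratio $\kappa$, on which the probability that some output $V'$ has $\mathrm{dis}(V,V')\le(1-\delta)R(a,\kappa)$ is at most*

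$$2(k+1)\,L\,a^{-n_0}\exp\left(-\frac{\delta(d-k)}{2(k+1)}\right).$$

For fixed $k,a,\delta$, beating $R$ therefore needs a list of size $e^{\Omega(d)}$ or $\Omega(d)$ trusted items. Table 4 evaluates the formula. No experiments were run.

Table 4. The radius for $\kappa=4$

| $\alpha$ | $\varepsilon$ | $n$ | $R$ |
|---|---|---|---|
| 1 | 0.1 | any | 0.065 |
| 1 | 0.5 | any | 0.286 |
| 1 | 0.9 | any | 0.462 |
| 0.01 | 0 | 10 | 0.219 |
| 0.01 | 0 | 100 | 0.030 |
| 0.01 | 0.1 | 100 | 0.089 |

When $\varepsilon=0$, we have $R\le\log(1/\alpha)\sqrt\kappa/(n(\kappa-1))$. The effect of false sources thus decays like $1/n$. For comparison, the minimax lower bound of Liu and Weng (2026), for a single answer without trusted data, contains a term of order $1/\sqrt n$.

## 7 Conclusion and Future Work

We have found the exact accuracy with which a dimension-independent list can recover Gaussian ratio rules, for every contamination rate below one, every eigenvalue gap, and any fixed number of rules and of items per source.

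The result has limits. The constants, including the list size and the exponent of the running time, are very large. The algorithm stores its data and is not the one-pass iteration of Yan, Liu et al. The regular items must be Gaussian. The optimal list size remains to be determined, as does the exact single-answer radius with a trusted source when $\kappa<4-3a$.

## References

Bakshi, A. and P. K. Kothari (2021). List-decodable subspace recovery: dimension independent error in polynomial time. SODA.

Charikar, M., J. Steinhardt, et al. (2017). Learning from untrusted data. STOC.

Chen, M., C. Gao, et al. (2018). "Robust covariance and scatter matrix estimation under Huber's contamination model." Annals of Statistics 46.

Chen, Z., S. Compton, et al. (2025). High-accuracy list-decodable mean estimation. arXiv:2511.17822.

Diakonikolas, I., G. Kamath, et al. (2016). Robust estimators in high dimensions without the computational intractability. FOCS.

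Diakonikolas, I., D. M. Kane, et al. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.

Diakonikolas, I., D. M. Kane, et al. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC.

Diakonikolas, I., D. M. Kane, et al. (2023). Nearly-linear time and streaming algorithms for outlier-robust PCA. ICML.

Goldberg, P. and M. Jerrum (1995). "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers." Machine Learning 18.

Ivkov, M. and P. K. Kothari (2022). List-decodable covariance estimation. STOC. arXiv:2206.10942.

Jambulapati, A., S. Kumar, et al. (2024). Black-box k-to-1-PCA reductions: theory and applications. COLT.

Jambulapati, A., J. Li, et al. (2020). Robust sub-Gaussian principal component analysis and width-independent Schatten packing. NeurIPS.

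Klivans, A. and R. Meka (2013). Moment-matching polynomials. Preprint.

Korn, F., A. Labrinidis, et al. (1998). Ratio rules: a new paradigm for fast, quantifiable data mining. VLDB.

Liu, D. and H. Weng (2026). Robust multi-task learning for principal component analysis. arXiv:2609.20733.

Qiao, M. and G. Valiant (2018). Learning discrete distributions from untrusted batches. ITCS.

Raghavendra, P. and M. Yau (2020). List decodable subspace recovery. COLT.

Vapnik, V. and A. Chervonenkis (1971). "On the uniform convergence of relative frequencies of events to their probabilities." Theory of Probability and Its Applications 16.

Yan, J., N. Liu, Q. Yang, B. Zhang, Q. Cheng and Z. Chen. Ratio Rule Mining from Multiple Data Sources.

## Appendix

We use two standard facts about uniform convergence.

- For a class of VC dimension $D$, a sample of size $O(Ds^{-2}\log(2/s))$ estimates all probabilities within $s$, with probability at least $0.99$ (Vapnik and Chervonenkis 1971).
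- Suppose membership in a class is decided by a fixed Boolean formula in $s$ polynomial inequalities, of degree at most $q$ in $P$ real parameters. Then the VC dimension is $O(P\log(2qs))$ (Goldberg and Jerrum 1995).

Set $\zeta=\min\{a^2,\delta\rho^2/30\}$. Fix a reference with $\mathrm{ov}(f,f_0)\ge c_0$. Lemmas 1–3 use the coordinates of step 1 of Table 2, in which $f=N(m,\Gamma)$ and $\Gamma=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$.

**Lemma 1:** *There are $F\ge2$ and $K$, depending only on $c_0$, with the following properties.*

*(i) $\|m\|\le F$ and $F^{-1}I\preceq\Gamma\preceq FI$.*

*(ii) At most $r=r(c_0,\zeta)$ eigenvalues of $\Gamma$ are below $1/(1+\zeta)$.*

*(iii) For $\eta\in(0,1)$ and $M=\exp((nK+1)/\eta)$, the density ratio $f^{\otimes n}/\gamma$ exceeds $M$ with $f^{\otimes n}$-probability at most $\eta$.*

Proof: Let $s_i$ be the eigenvalues of $\Gamma$. Since $\int\sqrt{ff_0}\ge c_0$, the Gaussian integral gives

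$$\tfrac14m^T(I+\Gamma)^{-1}m+\tfrac12\sum_i\log\frac{1+s_i}{2\sqrt{s_i}}\le\log\frac1{c_0}.$$

All terms are nonnegative, and (i) and (ii) follow.

On $[1/F,F]$, the function $s-1-\log s$ is at most a constant times $\log\frac{1+s}{2\sqrt s}$. Indeed, both are positive away from $1$ and vanish to exactly second order at $1$. Hence

$$\mathrm{KL}(f\|f_0)=\tfrac12\|m\|^2+\tfrac12\sum_i(s_i-1-\log s_i)\le K.$$

The negative part of $\log(f^{\otimes n}/\gamma)$ has mean at most $1$ under $f^{\otimes n}$. So its positive part has mean at most $nK+1$, and Markov's inequality gives (iii). □

The constants $\eta$ and $t\ge2$ are chosen in Lemma 3. Put $H=2M/\eta$ and $N=\dim\mathcal P_t$. Let $\mathcal E$ be the event that

$$\left|\tfrac1h\#\{j\text{ clean}:X_j\in Z\}-\beta f^{\otimes n}(Z)\right|\le\eta/N$$

for every intersection $Z$ of at most three sets $\{q\ge0\}$ with $\deg q\le2t$.

This event is invariant under affine changes of coordinates. It involves only the original draws and coin tosses. By the two facts above, it has probability at least $0.99$ when $h\ge d^C$. We assume $\mathcal E$ from now on, and we assume $d>k+r+2$, since otherwise $U=\mathbb R^d$.

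For a unit vector $w$, define

$$T_w\psi(X)=E\{\psi((I-ww^T)X+w\xi^T)\},\qquad\xi\sim N(0,I_n).$$

This operator is a conditional expectation under $\gamma$. It is therefore an orthogonal projection in $L^2(\gamma)$, and it maps $\mathcal P_t$ into itself.

**Lemma 2:** *After step 3 of Table 2, the following hold.*

*(i) $\int\psi\,d\nu\ge\beta E_{f^{\otimes n}}\psi-4\eta$ whenever $\psi=e^{-q}$ for a polynomial $q\ge0$ of degree at most two.*

*(ii) $\|\ell\|^2\le H$ and $\dim W\le tH/\eta^2$.*

*(iii) $|\int(p-T_wp)\,d\nu|\le\eta\|p\|$ for all $p\in\mathcal P_t$ and all unit vectors $w\perp W$.*

Proof: Take an orthonormal basis $p_1,\dots,p_N$ of $\mathcal P_t$, and let

$$G=\Big\{f^{\otimes n}/\gamma\le M\Big\}\cap\Big\{\sum_ip_i^2\le MN/\eta\Big\}.$$

Markov's inequality gives $\gamma(\sum_ip_i^2>MN/\eta)\le\eta/M$. With Lemma 1, this yields $f^{\otimes n}(G)\ge1-2\eta$.

On $G$, we have $p^2\le MN\|p\|^2/\eta$ for all $p\in\mathcal P_t$. Integrating $\mathcal E$ over the sets $G\cap\{p^2\ge s\}$ gives

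$$\frac1h\sum_{j\text{ clean},\,X_j\in G}p(X_j)^2\le\beta E_{f^{\otimes n}}\{p^2\mathbf 1_G\}+M\|p\|^2\le\eta H\|p\|^2 .$$

So in each round of step 2, clean blocks in $G$ account for at most a fraction $\eta$ of the mass removed. In total they lose mass at most $\eta$. Integrating $\mathcal E$ over the sets $G\cap\{\psi\ge s\}$ now proves (i). The losses are $2\eta$ for the complement of $G$, $\eta$ for sampling, and $\eta$ for filtering.

Since $\nu$ has mass at most one,

$$\|\ell\|^2=\int\ell\,d\nu\le\Big(\int\ell^2d\nu\Big)^{1/2}\le\sqrt H\|\ell\|.$$

The Hermite expansion gives $\mathrm{tr}A=E_\gamma\|\nabla\ell\|_F^2\le t\|\ell\|^2$. This proves (ii).

Finally, apply the Gaussian Poincaré inequality to the $n$ coordinates $X^Tw$. It gives $\|\ell-T_w\ell\|^2\le w^TAw\le\eta^2$. Since $\int(p-T_wp)\,d\nu=\langle\ell-T_w\ell,p\rangle$, (iii) follows. □

**Lemma 3:** *The constants $\eta$ and $t$ can be chosen, depending only on $n,a,c_0,\zeta$, so that (1) holds for every unit vector $w\perp W$.*

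Proof: Suppose that a unit vector $w\perp W$ violates (1). Write $p=w^T\Gamma w$ and $q=w^T\Gamma^{-1}w$, so that

$$1-p<a^2(q-1)-\zeta.$$

*Step 1: a second direction.* For $b\perp w$, let $S^0$ be the $2\times2$ covariance matrix of $(b^Tx,w^Tx)$ under $f$. With $g=w-b$,

$$D_0:=S^0_{11}+S^0_{22}-2S^0_{12}-\det S^0=(1-p)\,g^T\Gamma g+(g^T\Gamma w)^2 .$$

We claim that some $b$ with $\|b\|\le2F/\zeta$ has $D_0\le a^2-\zeta/F$.

If $p\ge1+\zeta/2$, take $b$ of norm $2F/\zeta$ orthogonal to both $w$ and $\Gamma w$. Then

$$D_0=p-(p-1)b^T\Gamma b\le F-2F/\zeta<0.$$

Otherwise $q-1>\zeta/2$. Take $g=(\Gamma^{-1}w-w)/(q-1)$. Then $w^Tg=1$, so $b=w-g$ is orthogonal to $w$, and $\|b\|\le\|g\|\le2F/\zeta$. Moreover,

$$g^T\Gamma g=\frac{p+q-2}{(q-1)^2},\qquad g^T\Gamma w=\frac{1-p}{q-1},\qquad D_0=\frac{1-p}{q-1}<a^2-\frac\zeta F .$$

*Step 2: an integral that is too large.* The entries of $S^0$ are bounded in terms of $F$ and $\zeta$. We can therefore fix $\sigma\in(0,1]$, depending only on these, so that $S=S^0+\sigma I$ satisfies

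$$D:=S_{11}+S_{22}-2S_{12}-\frac{\det S}{1+\sigma}\le D_*:=a^2-\frac\zeta{2F}.$$

Write $\phi_S$ and $\phi_{1+\sigma}$ for the centered Gaussian densities with these covariances. Then

$$J:=\int_{-B}^B\frac{\phi_S(s,s)}{\phi_{1+\sigma}(s)}ds=\int_{-B}^B\sqrt{\frac{1+\sigma}{2\pi\det S}}\,e^{-\frac{Ds^2}{2\det S}}ds\ge\frac{\Pr\{|N(0,1)|\le B\sqrt{D_*/\det S}\}}{\sqrt{D_*}} .$$

Here $\det S$ is bounded above and $0<D_*<a^2$. Hence there are $B$ and $\iota>0$, depending only on $a,F,\zeta$, such that $aJ\ge1+\iota$. Fix $\eta\in(0,1)$ with

$$10\eta\left(\frac B{\pi\sigma\,\phi_{1+\sigma}(B+F)}\right)^n<\iota. \tag{2}$$

This also fixes $M$ and $H$.

*Step 3: test functions.* For $y,z\in\mathbb R^n$, let

$$\psi(X)=\exp\left(-\frac{\|X^Tb-y\|^2+\|X^Tw-z\|^2}{2\sigma}\right)=E\cos(\langle\Xi,X\rangle-\vartheta).$$

Here $\Xi=(b\xi^T+w\xi'^T)/\sqrt\sigma$ and $\vartheta=(\xi^Ty+\xi'^Tz)/\sqrt\sigma$, for independent $\xi,\xi'\sim N(0,I_n)$.

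Put $B_1^2=n(1+4F^2/\zeta^2)/(\sigma\eta)$. By Markov's inequality, $\|\Xi\|_F\le B_1$ except with probability $\eta$. Choose an even $t\ge2$ with

$$(\sqrt2B_1)^t/\sqrt{t!}\le\eta/\sqrt H.$$

This is possible because $H$ does not depend on $t$.

Fix $\vartheta$ and $\Xi$ with $\|\Xi\|_F\le B_1$, and put $\chi(X)=\cos(\langle\Xi,X\rangle-\vartheta)$. Let $\tilde\chi$ be its Taylor polynomial of degree $t-1$ in $\langle\Xi,X\rangle$. Then

$$|\chi-\tilde\chi|\le\Delta:=\langle\Xi,X\rangle^t/t!.$$

Since $(2t-1)!!\le2^tt!$, we have $\|\Delta\|\le\eta/\sqrt H$. Thus $\|\tilde\chi\|\le2$. By Lemma 2(ii), $\int\Delta\,d\nu$ and $\int T_w\Delta\,d\nu$ are each at most $\eta$. Lemma 2(iii) then gives $|\int(\chi-T_w\chi)\,d\nu|\le4\eta$.

For the remaining values of $\Xi$, the same quantity is at most $2$. Averaging gives $|\int(\psi-T_w\psi)\,d\nu|\le6\eta$. By Lemma 2(i),

$$a^nE_{f^{\otimes n}}\psi\le\int T_w\psi\,d\nu+10\eta .$$

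*Step 4: the contradiction.* Since $b\perp w$, the operator $T_w$ leaves $X^Tb$ unchanged. After division by $(2\pi\sigma)^n$, the last inequality becomes

$$a^n\prod_{i=1}^n\phi_S(y_i-b^Tm,\ z_i-w^Tm)\le\Psi(y)\prod_{i=1}^n\phi_{1+\sigma}(z_i)+\frac{10\eta}{(2\pi\sigma)^n},$$

where $\Psi(y)=\int\prod_i\phi_\sigma(y_i-(X^Tb)_i)\,d\nu(X)$ has integral at most one.

Put $y_i=b^Tm+s_i$ and $z_i=w^Tm+s_i$. Divide by $\prod_i\phi_{1+\sigma}(z_i)$ and integrate over $s\in[-B,B]^n$. By (2), the right side is less than $1+\iota$.

On the left, $\phi_S(s,s)$ is even in $s$, and for every real $x$,

$$\frac1{\phi_{1+\sigma}(x+s)}+\frac1{\phi_{1+\sigma}(x-s)}\ge\frac2{\phi_{1+\sigma}(s)}.$$

So the left side is at least $(aJ)^n\ge1+\iota$, a contradiction. □

We now return to the original coordinates.

**Lemma 4:** *We have $k\le\dim U\le k+r+\lceil1/\zeta\rceil tH/\eta^2$. For every $\omega\perp U$,*

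$$2y^T(\Sigma-a\Sigma_0)\omega-y^T\Sigma y\le(\rho^2+\zeta)\,\omega^T\Sigma_0\omega\qquad(y\in\mathbb R^d), \tag{3}$$

$$\omega^T\Sigma_0\omega\le(1+\zeta)\lambda_{k+1}\|\omega\|^2,\qquad|y^T\Sigma_0\omega|\le2\zeta\lambda_{k+1}\|y\|\|\omega\|\quad(y\in U). \tag{4}$$

Proof: The dimension bound follows from Lemma 2(ii).

Since $U\supseteq\Sigma_0^{1/2}W$, the vector $w=\Sigma_0^{1/2}\omega$ is orthogonal to $W$. Inequality (1) says that

$$\|\Gamma^{-1/2}(\Gamma-aI)w\|^2\le(\rho^2+\zeta)\|w\|^2.$$

The left side is the maximum over $x$ of $2x^T(\Gamma-aI)w-x^T\Gamma x$. Taking $x=\Sigma_0^{1/2}y$ proves (3).

By Lemma 1(ii), $x^T\Sigma_0x\le(1+\zeta)x^T\Sigma x$ on a subspace of codimension at most $r$. Intersect it with $V^\perp$. The Courant–Fischer theorem gives $\Lambda\le(1+\zeta)\lambda_{k+1}$. Since $\omega\perp E_0$, the first part of (4) follows.

Finally, on each $E_i$ with $i\ge1$, replace the eigenvalues of $\Sigma_0$ by the left endpoint of the $i$th interval. The resulting matrix leaves $U$ invariant and is within $\zeta\Lambda$ of $\Sigma_0$ in operator norm. This proves the second part. □

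**Lemma 5:** *Suppose that (3) and (4) hold.*

*(i) Every unit vector of $V$ is within $(1+\delta)R(a,\kappa)$ of $U$.*

*(ii) Suppose also that $\kappa\ge4-3a$. Let $\hat\Sigma$ be a symmetric operator on $U$ with $|x^T(\hat\Sigma-\Sigma)x|\le\zeta x^T\Sigma x$ for all $x\in U$. Then the span $\hat V$ of its $k$ leading eigenvectors satisfies $\mathrm{dis}(V,\hat V)\le(1+\delta)R(a,\kappa)$.*

Proof: Scale so that $\lambda_{k+1}=1$. Let $Y=U$ in case (i) and $Y=\hat V$ in case (ii). Choose a unit vector $v\in V$ maximizing $\theta=\mathrm{dist}(v,Y)$. Write

$$v=u+u'+\omega,\qquad u=P_Yv,\quad u'=P_Uv-u,\quad\omega=v-P_Uv .$$

Then $\theta^2=\|u'\|^2+\|\omega\|^2$, and $u'=0$ in case (i). By maximality, $v$ is an eigenvector of $P_V(I-P_Y)P_V$, so

$$P_V(u'+\omega)=\theta^2v.$$

Put $\lambda=v^T\Sigma v\ge\kappa$ and

$$c=\frac{\rho^2}{\lambda-a}<\rho,\qquad c'=\frac c{1-c},\qquad y=cv+c'u'.$$

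Note that $\rho^2+2ac\le1$. In case (ii), $\lambda-a\ge4\rho$, so $c\le\rho/4$ and $c'\le4c/3$.

Let $p=u'^T\Sigma u'$, $q=v^T\Sigma u'$ and $\xi=u^T\Sigma u'$. Because $\Sigma v\in V$, we have $v^T\Sigma\omega=\theta^2\lambda-q$. Also $u'^T\Sigma\omega=q-\xi-p$. Since $c'-c-cc'=0$, the terms in $q$ cancel, and

$$2y^T\Sigma\omega-y^T\Sigma y=2c\theta^2\lambda-c^2\lambda-2c'\xi-(2c'+c'^2)p. \tag{5}$$

The vector $y-c\omega$ lies in $U$ and has norm at most $3c$. By (3) and (4), the left side of (5) is at most

$$(1+\zeta)(\rho^2+2ac+\zeta)\|\omega\|^2+12\zeta c\theta\le(\rho^2+2ac+3\zeta)\|\omega\|^2+12\zeta c\theta. \tag{6}$$

In case (i), $p=\xi=0$. In case (ii), we bound these two terms as follows.

By interlacing, the $(k+1)$th eigenvalue of $\hat\Sigma$, if there is one, is at most $1+\zeta$. Since $u'\perp\hat V$,

$$p\le\frac{1+\zeta}{1-\zeta}\|u'\|^2\le(1+3\zeta)\|u'\|^2.$$

From $c\le\rho/4\le1/4$ we get

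$$2c'+c'^2=(1-c)^{-2}-1\le2c+6c^2=2ac+2\rho c+6c^2\le2ac+\rho^2 .$$

Therefore

$$(2c'+c'^2)p\le(\rho^2+2ac+3\zeta)\|u'\|^2. \tag{7}$$

Next, $P_Vu=(1-\theta^2)v$ gives $u^T\Sigma u\le\lambda\|u\|^2\le\lambda$. Since $u^T\hat\Sigma u'=0$, we have $|\xi|\le\zeta\sqrt{\lambda p}\le2\zeta\theta\sqrt\lambda$. Hence

$$2c'|\xi|\le6\zeta c\theta\sqrt\lambda. \tag{8}$$

In both cases, (5)–(8) give

$$2c\theta^2\lambda-c^2\lambda\le(\rho^2+2ac+3\zeta)\theta^2+18\zeta c\theta\sqrt\lambda\le(\rho^2+2ac+12\zeta)\theta^2+9\zeta c^2\lambda .$$

Using $c(\lambda-a)=\rho^2$, we obtain

$$(\rho^2-12\zeta)\theta^2\le(1+9\zeta)c^2\lambda=(1+9\zeta)\rho^2R(a,\lambda)^2 .$$

The function $R(a,\lambda)=\rho/(\sqrt\lambda-a/\sqrt\lambda)$ decreases in $\lambda$. Since $\zeta\le\delta\rho^2/30$,

$$\theta^2\le\frac{1+0.3\delta}{1-0.4\delta}R(a,\kappa)^2\le(1+\delta)^2R(a,\kappa)^2.\qquad\square$$

**Proof of Theorem 1:** The event $\mathcal E$ does not depend on the reference. On this event, Lemmas 4 and 5(i) apply to every reference with overlap at least $c_0$. □

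**Proof of Theorem 2(i):** With probability at least $0.99$, at least $\beta h/2$ blocks are clean. Apply Fact 1 with $b=\beta/2$ to the first items of the blocks. With total probability at least $0.98$, it returns a reference whose overlap with $f$ is at least a constant $c_0(\beta)>0$. Singular references have overlap zero and are discarded.

Run Table 2 on every remaining reference, with the constants of Theorem 1 for $c_0$ and $\delta/2$. For each output $U$, list a $\delta/2$-net of its $k$-dimensional subspaces. The bounds of Lemma 2(ii) hold for every reference, so the total size of the list depends only on $k,n,a,\delta$.

For the good reference, any $k$-dimensional subspace of $U$ containing $P_UV$ is within $(1+\delta/2)R$ of $V$. Some member of the net is therefore within $R+\delta$. □

**Proof of Theorem 2(ii):** The argument partitions the sample space according to the largest density, as in Diakonikolas, Kane et al. (2018) and Chen, Compton et al. (2025).

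Choose $a'\in(0,a)$ and $\delta'\in(0,1)$ with $(1+\delta')(1-a')/(1-a)\le1+\delta/4$. Then, for every $\kappa>1$,

$$(1+\delta')R(a',\kappa)\le R(a,\kappa)+\delta/4 .$$

Put $\beta'=a'^n$ and $s=\lceil2/\beta'\rceil$. Let $C_1$ be the constant of Theorem 1 for $a'$, $\delta'$ and $c_0=s^{-2}$. Put $L=\lceil32sC_1/\delta^2\rceil$, and define $\eta_0>0$ by $\beta/(1+L\eta_0)=\beta'$.

Let $\mathcal Z$ consist of the sets of blocks $X$ defined by at most $L$ quadratic inequalities, strict or weak, in the entries of $BX$, where $B$ is any $kL\times d$ matrix. These inequalities are cubic in $O(d)$ parameters, so $\mathcal Z$ has VC dimension $O(d)$.

Let $\hat Q$ be the empirical distribution of the blocks. Call a Gaussian $g$ satisfying H1 *plausible* if

$$\beta g^{\otimes n}(Z)\le\hat Q(Z)+\eta_0\quad\text{for all }Z\in\mathcal Z.$$

For $h\ge Cd$, the true law $f$ is plausible with probability at least $0.99$.

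Start with $Y_0=\{0\}$. At step $i$, look for a plausible $g_i$, with leading subspace $V_i$ and gap ratio $\kappa_i$, and a unit vector $v_i\in V_i$ such that

$$\mathrm{dist}(v_i,Y_{i-1})>R(a,\kappa_i)+\delta/2. \tag{9}$$

If they exist, put $Y_i=Y_{i-1}+V_i$. Otherwise stop, and output a $\delta/2$-net of the $k$-dimensional subspaces of $Y_{i-1}$, first enlarging it to dimension $k$ if necessary. If $f$ is plausible, this list has the required accuracy. It remains to show that $L$ steps cannot be completed.

Suppose they are. Let $\bar g_i$ be the marginal of $g_i$ on $Y_L$, a space of dimension greater than $k$ and at most $kL$. Its leading subspace is still $V_i$, and its gap ratio is at least $\kappa_i$.

Partition the blocks according to which $\bar g_i^{\otimes n}$ is largest at their projection, breaking ties by index. The cells belong to $\mathcal Z$. Summing the plausibility inequalities gives

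$$\int\max_i\bar g_i^{\otimes n}\le1/\beta'.$$

The normalized maximum is therefore a probability density $Q$ with $Q\ge\beta'\bar g_i^{\otimes n}$ for all $i$. For each $i$, independent blocks drawn from $Q$ satisfy H2 with regular law $\bar g_i$, $\alpha=\beta'$ and $\varepsilon=0$.

Taking one-item marginals gives $\int\max_i\bar g_i\le1/\beta'$. A maximum of densities is at least their sum minus the sum of their pairwise minima. So among any $s$ of the $\bar g_i$, two have overlap at least $s^{-2}$. A maximal subfamily with all pairwise overlaps below $s^{-2}$ thus has fewer than $s$ members. One of them, $f_0$, has overlap at least $s^{-2}$ with at least $L/s$ of the $\bar g_i$.

Apply Theorem 1 in $Y_L$ with this reference and sufficiently many blocks from $Q$. By averaging, some outcome $U$ has $\dim U\le C_1$ and satisfies

$$\mathrm{dist}(v_i,U)\le R(a,\kappa_i)+\delta/4$$

for at least $L/(2s)$ indices $i$.

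The projections $\Pi_i=P_{Y_i}-P_{Y_{i-1}}$ are mutually orthogonal, so $\sum_i\|\Pi_iP_U\|_F^2\le C_1$. One of those indices therefore has $\|\Pi_iP_U\|\le\sqrt{2sC_1/L}\le\delta/4$. Since $v_i\in Y_i$,

$$\mathrm{dist}(v_i,Y_{i-1})=\|\Pi_iv_i\|\le\|v_i-P_Uv_i\|+\|\Pi_iP_Uv_i\|\le R(a,\kappa_i)+\delta/2 .$$

This contradicts (9). □

**Proof of Theorem 3:** As in Theorem 2(i), with probability at least $0.98$ we obtain at most $L_0(\beta)$ references, one of which, $f_1$, has overlap at least $c_0(\beta)$ with $f$.

Let $x$ be the first trusted item. By Lemma 1(iii) for a single item, there is a constant $M'\ge1$ such that $f_1(x)\ge f(x)/M'$ with probability at least $0.99$.

For any reference $g$, we have $f\le M'\min(f,g)$ on the set $\{g\ge f/M'\}$. Hence

$$\Pr\{g(x)\ge f(x)/M'\}\le M'\,\mathrm{ov}(f,g).$$

By a union bound, with probability at least $0.98$ the selected reference has overlap at least $c_1=1/(100L_0M')$.

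Run Table 2 with the constants for $c_1$ and $\delta$. On $\mathcal E$, Lemma 4 applies to the selected reference. The remaining trusted items are independent of $U$, whose dimension is bounded. For a sufficiently large constant $n_0$, their projected sample covariance satisfies the hypothesis of Lemma 5(ii) with probability at least $0.99$. That lemma gives the conclusion, and the total failure probability is at most $0.06$. □

**Proof of Theorem 4:** Write $R=R(a,\kappa)$. For a unit vector $w\in\mathrm{span}\{e_{k+1},\dots,e_d\}$, put

$$v_w=\sqrt{1-R^2}\,e_k+Rw,\qquad v'_w=-Re_k+\sqrt{1-R^2}\,w.$$

Let $\Sigma_w$ have eigenvalue $\kappa$ on $V_w=\mathrm{span}\{e_1,\dots,e_{k-1},v_w\}$, eigenvalue $a$ on $v'_w$, and eigenvalue $1$ on the remaining directions. Its gap ratio is $\kappa$. Let

$$\Sigma_*=\mathrm{diag}(\kappa,\dots,\kappa,\ \kappa/a,\ 1,\dots,1),$$

with $\kappa/a$ in position $k$.

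The difference $\Sigma_*-\Sigma_w$ is supported on the plane of $e_k$ and $w$. Put $x=(\kappa-a)R^2=\rho^2\kappa/(\kappa-a)$. On that plane the difference equals

$$\begin{pmatrix}\kappa\rho/a+x&-\sqrt{x(\kappa-a-x)}\\-\sqrt{x(\kappa-a-x)}&\rho-x\end{pmatrix}.$$

Its trace is positive, and its determinant is $(\kappa\rho^2-x(\kappa-a))/a=0$. Thus $\Sigma_w\preceq\Sigma_*$. Also $\det\Sigma_w=a^2\det\Sigma_*$. The centered Gaussian densities therefore satisfy

$$af_w\le f_*.$$

Draw the outliers of genuine sources from $o_w=(f_*-af_w)/(1-a)$. An item of such a source has law $\tilde f_w=(1-\varepsilon)f_w+\varepsilon o_w$, and

$$\alpha^{1/n}\tilde f_w=af_w+(\alpha^{1/n}-a)o_w\le f_* .$$

Hence $\alpha\tilde f_w^{\otimes n}\le f_*^{\otimes n}$. If $\alpha<1$, let the false sources draw their blocks from $(f_*^{\otimes n}-\alpha\tilde f_w^{\otimes n})/(1-\alpha)$. If $\alpha=1$, then $\tilde f_w=f_*$ already. In both cases every block has law $f_*^{\otimes n}$, whatever $w$ is.

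The trusted items have joint density at most $a^{-n_0}f_*^{\otimes n_0}$. Choose $w$ uniformly at random. The average success probability is then at most $a^{-n_0}$ times the success probability when all data come from $f_*$. In that experiment the output is independent of $w$.

Fix an output $V'$ and put $Y=V'+\mathrm{span}\{e_k\}$. Then

$$\mathrm{dis}(V_w,V')\ge\mathrm{dist}(v_w,Y)=R\,\mathrm{dist}(w,Y).$$

Success therefore requires $\|P_Yw\|^2\ge1-(1-\delta)^2\ge\delta$. In that case, one of the at most $k+1$ vectors $y$ of a fixed orthonormal basis of $Y$ has $(y^Tw)^2\ge\delta/(k+1)$.

The spherical cap bound gives $\Pr\{|y^Tw|\ge s\}\le2e^{-(d-k)s^2/2}$. A union bound over the basis and the $L$ outputs gives the stated estimate on average over $w$, and hence for at least one $w$. □
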